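# How Much Uncertainty Can Robust Team Policy Iteration Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The raTPI algorithm of Huang, Cao, and Wang for robust team Markov games selects a team decision rule and a worst-case transition matrix, and then reuses both for several Gauss–Seidel sweeps. Without uncertainty this is ordinary modified policy iteration. We ask how much uncertainty it can tolerate, and answer the question exactly. Let $\lambda$ be the discount factor and let $0<\eta<1$. The algorithm converges for every evaluation schedule, on every game whose uncertainty sets have total-variation diameter at most $\eta$, if and only if
$$\lambda\eta(1-\lambda^2\eta)\le(1-\lambda)^3 .$$
We also find the exact threshold for each bound on the number of sweeps, and the threshold for synchronous sweeps. The latter is always of order $(1-\lambda)^2$, so the Gauss–Seidel acceleration can cost a full factor of the effective horizon in tolerance. Below the threshold, convergence is geometric at a rate independent of the size of the game. Above it, the algorithm can cycle forever through suboptimal policies, even with nonnegative payoffs, zero initialization, exact computation, and no ties. This corrects the convergence theorem originally stated for raTPI.

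**Index Terms:** Team Markov games, robust dynamic programming, modified policy iteration, Gauss–Seidel iteration.

## I. Introduction

In a robust team Markov game, players with a common payoff plan against the worst transition probabilities in an uncertainty set. Each exact backup maximizes over joint actions and minimizes over this set, so it is attractive to reuse both optimizers. The *robust approximate Team Policy Iteration* (raTPI) of Huang, Cao, and Wang [1] does this. Its $t$-th iteration performs one improvement sweep, followed by $M_t$ evaluation sweeps in which both optimizers are frozen. All sweeps are of Gauss–Seidel (GS) type.

A frozen distribution may cease to be the worst case as the values change. The resulting error is proportional to the size of the uncertainty set, and sets estimated from data are often small. It is therefore natural to ask how small they must be, and whether the GS sweeps help or hurt.

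### A. Related work

Robust dynamic programming originates in [2], [3]. The convergent methods of Kaufman and Schaefer [4] and of Ho, Petrik, and Wiesemann [5] keep optimizing the adversary during evaluation. Freezing both sides goes back to Pollatschek and Avi-Itzhak [6], who proved convergence for zero-sum games under a restrictive condition. Van der Wal [7] showed that their method can cycle.

Later work has mainly changed the algorithm. Winnicki and Srikant [8] obtain convergence by adding lookahead, under a condition that cannot hold for one-step improvement. Badger, Huang, and Petrik [9] show that the line-search repair of Filar and Tolwinski can fail, and give a convergent method with a residual test. Thus it is known that freezing both sides can cause cycles. To our knowledge, the amount of uncertainty needed for a cycle has not been determined, even in order of magnitude, for either type of sweep.

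Tracking a one-sided Bellman residual, as we do, is an idea from the analysis of approximate modified policy iteration by Scherrer et al. [10]. Our counterexamples borrow the idea of a disturbance travelling along a chain of states from [11, Example 6.4] and from Lesner and Scherrer [12]. In those examples the errors are supplied from outside. Here an exact algorithm has to regenerate them forever on finitely many states.

### B. Contributions

For every diameter $\eta$ and every bound $M$ on the number of evaluation sweeps, we give a necessary and sufficient condition for raTPI to converge on all games. We also locate the threshold for $M$ synchronous (Jacobi) sweeps. The conditions place no restriction on how the team's own actions affect the transitions. With $\sigma=\lambda+\dots+\lambda^M$, the critical diameters satisfy
$$\eta_{\rm GS}\sim\frac{(1-\lambda)^2}{\sigma},\qquad \eta_{\rm J}\sim(1+\sigma)\,\eta_{\rm GS}\qquad(\lambda\to1).$$

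Theorems 3 and 4 of [1] assert convergence and termination for every schedule, provided the first improvement sweep does not decrease the initial value function. Our counterexamples satisfy this hypothesis and so refute both statements. In particular, the hypothesis is not preserved by an iteration, contrary to Lemma 6 of [1].

**Notation:** Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, and $\max(v)$ is the largest entry of $v$. The point mass at state $s$ is $[s]$. For $M=\infty$ we set $\lambda^{M+1}=0$.

## II. Problem formulation and preliminaries

### A. Robust team Markov games

A game has ordered states $s^1<\dots<s^m$, a finite set of joint actions, a team payoff $r(s,a,s')$ with $|r|\le R_{\max}$, and a discount factor $\lambda\in(0,1)$. Each pair $(s,a)$ has a finite set $\mathcal P_{s,a}$ of next-state distributions. The game has *diameter at most $\eta$* if
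$$\tfrac12\|p-p'\|_1\le\eta\quad\text{for all }s,a\text{ and }p,p'\in\mathcal P_{s,a}.$$
Throughout, $0<\eta<1$. Put
$$Q(s,a,p;v)=\sum_{s'}p(s')\,\big(r(s,a,s')+\lambda v(s')\big),\qquad (\mathscr Lv)(s)=\max_a\min_{p\in\mathcal P_{s,a}}Q(s,a,p;v).$$

The operator $\mathscr L$ is a monotone $\lambda$-contraction, and its fixed point is the robust team-optimal value $v^*$ [2], [3]. In particular, $\mathscr Lv\ge v$ implies $v^*\ge v$. Fixing a decision rule $d$ gives a monotone $\lambda$-contraction whose fixed point is the worst-case value $v_d$ of $d$.

### B. The raTPI algorithm

We study Algorithm 1 of [1] with exact computations. Iteration $t$ starts from $w^t_0=v^t$ and produces $w^t_1,\dots,w^t_{M_t+1}=v^{t+1}$. When $w^t_{k+1}(s)$ is computed, state $s$ sees the vector
$$W^t_k(s')=\begin{cases}w^t_{k+1}(s')&\text{if $s$ reads $s'$ fresh},\\ w^t_k(s')&\text{if $s$ reads $s'$ stale}.\end{cases}$$
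We suppress its dependence on $s$. In the GS scheme, which is raTPI, the fresh reads are exactly those with $s'<s$. In the Jacobi scheme all reads are stale.

In the improvement sweep, $a_t(s)$ maximizes $\min_pQ(s,a,p;W^t_0)$, and $p_t(s)$ attains the minimum for $a_t(s)$. Ties are broken arbitrarily. The updates are
$$w^t_{k+1}(s)=Q\big(s,a_t(s),p_t(s);W^t_k\big),\qquad 0\le k\le M_t. \tag{1}$$
The algorithm stops and returns $a_t$ if $\|w^t_1-w^t_0\|<(1-\lambda)\epsilon/(2\lambda)$. Statements about convergence refer to the iteration with this test omitted.

Write $w^t_1=\mathscr Yv^t$. Induction over the states shows that $\mathscr Y$ is a $\lambda$-contraction with fixed point $v^*$. Likewise, its version with the rule $a_t$ fixed has fixed point $v_{a_t}$. When the test succeeds, both fixed points lie within $\epsilon/2$ of $w^t_1$, so the returned policy is $\epsilon$-robust team-optimal. The issue is whether the test ever succeeds.

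## III. The critical amount of uncertainty

### A. The threshold

Fix $\eta$ and $M\in\{1,2,\dots,\infty\}$. For $\alpha\in(0,1)$ define
$$\sigma=\sum_{k=1}^M\alpha^k,\qquad \theta=\frac{\eta\sigma}{1-\alpha^{M+1}},\qquad \mu=\begin{cases}\alpha&\text{(GS)},\\ \alpha^{M+1}&\text{(Jacobi)},\end{cases}$$
and
$$\Lambda(\alpha)=\theta+\frac{\eta\sigma(1-\alpha\eta)}{(1-\alpha)\big(1-(1-\eta)\mu-\eta\alpha^{M+1}\big)}. \tag{2}$$
Since $(1-\alpha\eta)/(1-\alpha)$ is increasing, $\Lambda$ increases continuously and strictly from $0$ to $\infty$. Let $\lambda_c=\lambda_c(\eta,M)$ be the solution of $\Lambda(\lambda_c)=1$. We will show that it is the critical discount factor.

The size of $\Lambda$ has a simple interpretation. A unit upward jump in the values makes a frozen distribution too optimistic by about $\eta$. The next GS improvement sweep can accumulate these errors along the state order into a drop of $\eta/(1-\lambda)$. The evaluation sweeps multiply the drop by $\sigma$. Drops then accumulate over about $1/(1-\lambda)$ iterations and set up the next jump. The gain around this loop is about $\eta\sigma/(1-\lambda)^2$.

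Both directions of the proof use the same sequence. When $\theta<1$, let
$$D=\frac{\sigma}{(1-\alpha)(1-\theta)},\quad h_0=D,\quad h_1=\sigma+\alpha D,\quad h_{k+1}=\sigma+\alpha(h_k+\eta D)\ \ (1\le k\le M). \tag{3}$$
If $M=\infty$, both $h_M$ and $h_{M+1}$ denote $\lim_k h_k$. Put
$$\Psi=(1-\eta)\mu+\alpha\eta(h_M+1+\sigma).$$

**Lemma 1.** (a) If $\theta<1$, then $\sigma\le h_1\le h_2\le\dots\le h_{M+1}=D$, and $\Psi-1$ has the same sign as $\Lambda(\alpha)-1$.

(b) If $\alpha=\lambda_c$, then $\theta\le1/2$, $\Psi=1$, and $\alpha(h_k+\eta D)\le h_k$ for $1\le k\le M$.

The proof is in Appendix A.

### B. The convergence analysis

The diameter enters through the following comparison of two arbitrary iterations, proved in Appendix B.

**Lemma 2.** In a game of diameter at most $\eta$, for all $s,t,t'$ and $0\le k\le M_t$,
$$w^t_{k+1}(s)-w^{t'}_1(s)\le\lambda\Big((1-\eta)\max(W^t_k-W^{t'}_0)+\eta\max(W^t_k-W^t_0)+\eta\max(W^t_0-W^{t'}_0)\Big). \tag{4}$$

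**Theorem 1.** Consider a game of diameter at most $\eta$ and any $v^0$. Use either the GS scheme with integers $0\le M_t\le M$, or the Jacobi scheme with $M_t\equiv M<\infty$. Let $V=\max\{\|v^0\|,R_{\max}/(1-\lambda)\}$.

(a) If $\lambda<\lambda_c$, then
$$\|v^t-v^*\|\le C\,V\,(\lambda/\lambda_c)^t,$$
where $C$ depends only on $\eta$, $M$, and the scheme.

(b) In the GS scheme, $v^t\to v^*$ also when $\lambda=\lambda_c$.

In both cases the algorithm terminates for every $\epsilon>0$.

*Proof.* Evaluate $\sigma,\mu,D,h_k$ at $\alpha=\lambda_c$, and put $q=\lambda/\alpha\le1$. Let $H(T,\rho)$ be the statement that, for all $t,t'\ge T$,
$$\text{(i) }\ w^t_0-w^t_1\le\rho,\qquad\text{(ii) }\ w^t_k-w^{t'}_0\le\rho h_k\quad(0\le k\le M_t+1).$$
All iterates have norm at most $V$, so $H(0,\rho_0)$ holds with $\rho_0=2V/\min\{1,h_1\}$. We show that $H(T,\rho)$ implies $H(T+1,q\rho)$. In what follows, $t,t'\ge T$.

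*Step 1: drops during evaluation.* For $1\le k\le M_t$, (1) gives
$$(w^t_k-w^t_{k+1})(s)=\lambda\, p_t(s)\cdot(W^t_{k-1}-W^t_k).$$
Starting from (i), induction on $k$ and then over the states gives $w^t_k-w^t_{k+1}\le\rho\lambda^k$. Hence
$$w^t_1-w^{t+1}_0\le q\rho\sigma. \tag{5}$$

*Step 2: comparison with improvement sweeps.* We claim that, at every state $s$ and for all $t,t'\ge T$,
$$W^t_0-W^{t'}_0\le\rho D,\qquad w^t_1(s)-w^{t'}_1(s)\le\lambda\rho D, \tag{6}$$
and, for $1\le k\le M_t$,
$$W^t_k-W^{t'}_0\le\rho h_k,\qquad w^t_{k+1}(s)-w^{t'}_1(s)\le\lambda\rho(h_k+\eta D). \tag{7}$$

We prove (6), and then (7), by induction over the states. In each first inequality, the stale entries are bounded by (ii). The fresh entries are bounded by the second inequality at earlier states, because $\lambda D\le D$ and, by Lemma 1(b), $\lambda(h_k+\eta D)\le h_k$. The second inequality at $s$ then follows from (4). For (7), this uses the first inequality for both $(t,t')$ and $(t,t)$, together with (6).

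*Step 3: contraction of (ii).* For $t'\ge T+1$, write
$$w^t_{k+1}-w^{t'}_0=(w^t_{k+1}-w^{t'-1}_1)+(w^{t'-1}_1-w^{t'}_0).$$
By (3) and (5)–(7), this is at most $q\rho h_{k+1}$ for $0\le k\le M_t$. If also $t\ge T+1$, then $w^t_0=w^{t-1}_{M_{t-1}+1}$ and $h_{M_{t-1}+1}\le D$. This gives the remaining bound $w^t_0-w^{t'}_0\le q\rho h_0$.

*Step 4: contraction of (i).* Apply (4) with $k=M_t$ and $t'=t+1$. Its left side is $(w^{t+1}_0-w^{t+1}_1)(s)$. The three maxima are bounded as follows.

- In the first, stale entries are at most $\rho\lambda^{M_t}$ by Step 1, and fresh entries are at most $\rho$ by (i). Thus $\lambda$ times this maximum is at most $q\rho\mu$ in either scheme.
- The second is at most $\rho h_M$ by (7). It is zero if $M_t=0$.
- The third is at most $\rho(1+\sigma)$ by (i) and (5), for stale and fresh entries alike.

Therefore $w^{t+1}_0-w^{t+1}_1\le q\rho\Psi=q\rho$, which establishes $H(T+1,q\rho)$.

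It follows that $H(t,q^t\rho_0)$ holds for every $t$. If $q<1$, then (i) and (ii) give $\|\mathscr Yv^t-v^t\|\to0$, so $v^t\to v^*$. Also, (ii) gives $\|v^t-v^{t'}\|\le q^t\rho_0D$ for $t'\ge t$. Letting $t'\to\infty$ proves (a).

For (b), we have $q=1$, and we sharpen Step 4. Put $\nu=\alpha(1-\eta)$. If $M_t\ge1$, then
$$(w^{t+1}_0-w^{t+1}_1)(s^i)\le\rho\big(1-(1-\alpha)\nu^i\big).$$
This follows by induction on $i$, since the first maximum at $s^i$ is at most $\rho(1-(1-\alpha)\nu^{i-1})$. If $M_t=0$, Step 4 gives the bound $\rho(1-\alpha\eta h_M)$.

Let $\zeta=\min\{(1-\alpha)\nu^m,\alpha\eta h_M\}>0$. For $t\ge T+1$, both (i) and (5) improve by the factor $1-\zeta$. Repeating Step 3 for $t'\ge T+2$ gives the bound
$$\rho(h_{k+1}-\zeta\sigma)\le(1-\zeta\sigma/D)\rho h_{k+1}.$$
Thus $H(T,\rho)$ implies $H(T+2,(1-\zeta\sigma/D)\rho)$, and again $\|\mathscr Yv^t-v^t\|\to0$. ∎

**Remark 1.** The proof applies unchanged to compact uncertainty sets. It also covers Jacobi improvement followed by exact evaluation, which is the method of [6]: take $M=\infty$ and let $k\to\infty$ in Steps 1–4. On the games considered here, that method therefore converges whenever $\lambda\eta(2-\lambda-\lambda\eta)<(1-\lambda)^2$.

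### C. The construction of cycles

Now let $M<\infty$ and $\lambda>\lambda_c$.

We specify an action by one or two *options* $(b;p)$, where $p$ is a distribution and $b$ its expected immediate payoff. The two distributions will always be distinct, hence linearly independent. Any two expected payoffs can therefore be realized by a single function $r(s,a,\cdot)$. Action sets can be made equal across states by adding identical copies, which we do not distinguish. One player suffices, since the others can be given a single action.

A *cycle* is a run of (1), indexed by $t\in\mathbb Z$, whose values and selections are periodic in $t$. A run is *strict* if the maximizing action, and the minimizing option of that action, are always unique.

We first build a cycle with a smaller discount factor $\alpha$, with ties, and with a convenient pattern of reads. Evaluate $\sigma$ at $\alpha$, and write
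$$\nu=\alpha(1-\eta),\qquad\gamma=\alpha\eta\sum_{i=0}^{K-1}\nu^i,\qquad F(k)=\sum_{i=k}^M\alpha^i.$$
Thus $F(0)=1+\sigma$, $F(1)=\sigma$, and $F(M+1)=0$.

**Lemma 3.** There are $\alpha\in(0,\lambda)$, integers $N\ge2$ and $K\ge1$ (with $K=1$ in the Jacobi case), and numbers $X_j(k)\ge0$ for $0\le j<N$ and $0\le k\le M+1$, with the following properties. First,
$$X_0(0)=0,\qquad X_{j+1}(0)=X_j(M+1)\ \ (j\le N-2),\qquad X_{N-1}(k)=F(k)\ \ (k\ge1). \tag{8}$$
Second, for $j\le N-2$ and $0\le k\le M$,
$$X_j(k+1)=\sigma+\nu X_{j+1}(k)+\alpha\eta\big(X_{j+1}(0)+X_0(k)\big). \tag{9}$$
Third,
$$\nu^K\alpha^M+\gamma\big(1+\sigma+X_0(M)\big)=1. \tag{10}$$

The proof is in Appendix C. From now on, subscripts of $X$ are taken modulo $N$.

The *core game* has discount factor $\alpha$ and states $x_j,y_j,z_{j,1},\dots,z_{j,K-1}$ for $j\in\mathbb Z_N$. We also write $z_{j,0}=y_{j-1}$ and $z_{j,K}=y_j$. For $2\le i\le K$, state $z_{j,i}$ reads $z_{j,i-1}$ fresh. All other reads are stale. There are three types of action.

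**(A)** At every $x_j$ and $y_j$, for each $i\in\mathbb Z_N$, an action with the single option $(-\alpha^{M+1};[y_i])$.

**(B)** At $x_j$, for each $i\in\mathbb Z_N\setminus\{j-1\}$, an action with the options
$$\big(\sigma;[x_{j-1}]\big),\qquad\big(\sigma+\alpha\eta X_{i-j+1}(0);\ (1-\eta)[x_{j-1}]+\eta[x_i]\big).$$

**(C)** At $z_{j,i}$, for $1\le i\le K$, an action with the options
$$\big(b_i;\ (1-\eta)[z_{j,i-1}]+\eta[y_{j-1}]\big),\qquad\big(b_i+\alpha\eta(1+\sigma);\ (1-\eta)[z_{j,i-1}]+\eta[x_{j-1}]\big),$$
where $b_K=\sigma$ and $b_i=0$ for $i<K$.

**Lemma 4.** With $M_t\equiv M$, the core game has a cycle of period $N$ in which
$$w^t_k(x_j)=X_{t-j}(k),\qquad w^t_k(y_t)=F(k),\qquad w^t_0(y_j)=0\quad(j\ne t).$$
In iteration $t$, state $y_t$ selects the action (A) leading to itself. Every $x_j$ and $y_j$ selects an action of type (B) or (C) at least once per period.

The proof is in Appendix D. We now turn this cycle into a run of the actual algorithm.

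**Theorem 2.** Fix either scheme, and let $1\le M<\infty$ and $\lambda>\lambda_c(\eta,M)$. There is a game with discount factor $\lambda$, diameter at most $\eta$, payoffs in $[0,1]$, and $|\mathcal P_{s,a}|\le2$, for which the run with $v^0=0$ and $M_t\equiv M$ has the following properties.

(a) It is strict, and its decision rules are periodic for $t\ge1$.

(b) It satisfies $\inf_t\|\mathscr Yv^t-v^t\|>0$. Hence $v^t\not\to v^*$, and the algorithm never stops if $\epsilon$ is small enough.

(c) None of the rules $a_t$ with $t\ge1$ is robust team-optimal.

*Proof.* Add to the core game an absorbing state $o$ with payoff and value zero. We modify the game in four steps. Each keeps the diameter at most $\eta$ and keeps at most two options per action.

*Step 1: a GS order.* In the Jacobi case $K=1$, so all reads are already stale. Put $\beta=\alpha$, $u=1$, $L=0$, regard the core states as layer $0$, and go to Step 2.

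In the GS case, choose $\beta\in(\alpha,\lambda)$, put $u=\beta/\alpha>1$, and choose $L\ge1$ with $\beta u^L\ge1$. The new game has discount factor $\beta$ and a copy $s^{(\ell)}$ of each core state in each layer $\ell=0,\dots,L$. Order the layers as $L,L-1,\dots,0$, followed by $o$. Within a layer, place $z_{j,1},\dots,z_{j,K}$ in this order.

For $\ell\ge1$, each option $(b;p)$ at $s$ becomes an option at $s^{(\ell)}$ with payoff $u^\ell b$. Its distribution is defined as follows.

- If $s$ reads $s'$ stale, send mass $p(s')$ to $s'^{(\ell-1)}$.
- If $s$ reads $s'$ fresh, send mass $p(s')/u$ to $s'^{(\ell)}$.
- Send the remaining mass to $o$.

State $s^{(0)}$ has a single option. It has payoff zero, mass $1/(\beta u^L)$ on $s^{(L)}$, and the remaining mass on $o$.

After every sweep, assign to $s^{(\ell)}$ the value of $s$ in the core cycle multiplied by $u^\ell$. In the GS order, layer $\ell\ge1$ reads layer $\ell-1$ stale and its chain predecessors fresh. Since $\beta=u\alpha$, each of its options has exactly $u^\ell$ times its core value. Layer $0$ reads layer $L$ fresh and divides its values by $u^L$. The assignment is therefore a GS cycle.

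In both cases, write $y_j$ for $y_j^{(0)}$. Call a state *active* if it carries copies of the actions (A)–(C).

*Step 2: removing ties.* We now use the discount factor $\lambda$. Put
$$c_0=\lambda\eta\sigma/3,\qquad c=\lambda^Mc_0,\qquad\kappa=1-\beta/\lambda.$$
For each $j\in\mathbb Z_N$, add clock states $e_{j,M},\dots,e_{j,0}$. In the GS case, place them in this order between layers $1$ and $0$. For $i\ge1$, state $e_{j,i}$ has the single option $(0;[e_{j,i-1}])$. State $e_{j,0}$ has the two actions
$$\{(0;[o])\},\qquad\big\{(c_0;[o]),\ (-c_0;(1-\eta)[o]+\eta[y_{j-1}])\big\}.$$
All these reads are stale.

In the improvement sweep of iteration $t$, the last option has value at least $2c_0$ if $t\equiv j-1 \pmod N$, and value $-c_0$ otherwise. So the selections at $e_{j,0}$ are strict. Its value is $c_0$ after each sweep of the iterations $t\equiv j-1$, and zero after all other sweeps. The chain of clock states and one further stale read delay this signal by $M+1$ sweeps. An active state therefore sees $e_{j,M}$ equal to $c$ throughout the iterations $t\equiv j$, and equal to zero throughout the others.

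Replace the actions of each active state $s$ by $N$ new actions. The $j$-th is obtained from $a_j(s)$, the action selected in iteration $j$ of the cycle, by replacing each option $(b;p)$ with
$$\Big(b-\lambda\kappa c+\tfrac12\lambda\kappa c\,\mathbf 1_{\{p\ne p_j(s)\}};\ (1-\kappa)p+\kappa[e_{j,M}]\Big).$$
At the remaining states of Step 1, replace $p$ by $(1-\kappa)p+\kappa[o]$.

Recall that $\lambda(1-\kappa)=\beta$. In an iteration $t\equiv j$, the intended option of the $j$-th action retains its former value in every sweep. Its other option, if present, gains $\lambda\kappa c/2$. Every option of every other action loses at least $\lambda\kappa c/2$. The cycle is thus preserved and is now strict. Denote its value functions by $\bar v^t$.

We next check that its decision rules are suboptimal. Let $v$ equal $u^\ell\sigma$ at $x_j^{(\ell)}$ and $y_j^{(\ell)}$, equal $\lambda^ic_0$ at $e_{j,i}$, and vanish elsewhere. At active states, the retained actions of types (B) and (C) give $\mathscr Lv\ge v$, because the clock term cancels the charge $\lambda\kappa c$. At all other states equality holds. Hence $v^*(y_t)\ge\sigma>0$.

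Now let $d=a_t$. Each action at $e_{t,0}$ has an option leading to $o$ with payoff at most $c_0$, so $v_d(e_{t,M})\le c$. Every active copy of $y_t$ uses the action derived from (A) with $i=t$. In the Jacobi case this gives $v_d(y_t)<\alpha v_d(y_t)$. In the GS case it gives $v_d(y_t^{(\ell)})<\beta v_d(y_t^{(\ell-1)})$ for $\ell\ge1$, and so
$$v_d(y_t)=u^{-L}v_d(y_t^{(L)})<\alpha^Lv_d(y_t).$$
In both cases $v_d(y_t)<0<v^*(y_t)$.

*Step 3: entering the cycle.* Call the states and options constructed so far *old*. Every old option puts positive mass on an old state that is read stale, namely a clock state or $o$.

Append two absorbing states $\omega,\omega'$ with payoff zero at the end of the order. Give every old state $s$ one more action, with the options
$$(-B;[\omega]),\qquad\big(\bar v^1(s)+\eta G\lambda^{M+1};\ (1-\eta)[\omega]+\eta[\omega']\big).$$
Start from $v^0(\omega)=0$, $v^0(\omega')=-G$, and $v^0=-G'$ on all old states. The positive constants $B,G,G'$ are chosen in this order.

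First choose $-B$ below all values in the cycle. In sweep $k+1$ of iteration $0$, the second new option has value
$$\bar v^1(s)-\eta G(\lambda^{k+1}-\lambda^{M+1}).$$
Since $M\ge1$, we can choose $G$ so that this is below $-B$ for $k=0$ and every $s$. This option is then the unique minimizer of the new action.

For large $G'$, every old state strictly prefers the new action in iteration $0$. Indeed, by induction along the order, the fresh values it reads do not depend on $G'$, so the values of its old options tend to $-\infty$ as $G'\to\infty$.

Taking $k=M$ shows that $v^1=\bar v^1$ on the old states. Afterwards the new actions have value at most $-B$ and are never selected. The run therefore follows the strict cycle for $t\ge1$. Adding actions cannot decrease $v^*$, so the rules of the cycle remain suboptimal. Finally, $(w^t_0-w^t_1)(y_t)=F(0)-F(1)=1$ for every $t\ge1$, and the residual at $t=0$ is nonzero at $\omega'$.

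*Step 4: normalization.* Replace the payoff by
$$r'(s,a,s')=r(s,a,s')+\lambda v^0(s')-v^0(s).$$
This standard change of variables subtracts $v^0$ from every iterate and every policy value. It changes no selection, and the run now starts from zero.

At old states, $r'\ge r+(1-\lambda)G'\ge0$ once $G'\ge G$ is large enough. The loops at $\omega$ and $\omega'$ have payoffs $0$ and $(1-\lambda)G$. Assign payoff zero to the impossible transitions from these two states. Rescaling puts all payoffs in $[0,1]$. ∎

**Remark 2.** These games have nonnegative payoffs, so $v^0=0$ satisfies $\mathscr Yv^0\ge v^0$. It is also an initialization recommended in Remark 1 of [1]. Exact computation is admissible under every approximation tolerance, so Theorem 2 applies to the approximate algorithm as well.

### D. The price of Gauss–Seidel sweeps

For finite $M$, Theorems 1 and 2 show that raTPI converges on all games of diameter at most $\eta$, under all schedules bounded by $M$, exactly when $\Lambda(\lambda)\le1$. For unrestricted schedules the condition simplifies.

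**Corollary 1.** raTPI converges for every schedule, on every game with discount factor $\lambda$ and diameter at most $\eta$, if and only if
$$\lambda\eta(1-\lambda^2\eta)\le(1-\lambda)^3. \tag{11}$$
The criterion is the same whether $v^0$ is arbitrary or is required to satisfy $\mathscr Yv^0\ge v^0$.

*Proof.* For the GS scheme with $M=\infty$ and $x=\lambda\eta$,
$$\Lambda(\lambda)=\frac{x}{1-\lambda}+\frac{x(1-x)}{(1-\lambda)^2(1-\lambda+x)}.$$
Clearing denominators turns $\Lambda(\lambda)\le1$ into (11), so Theorem 1 gives sufficiency. If (11) fails, then $\Lambda(\lambda)>1$ also for some finite $M$, and Theorem 2 applies. ∎

**Corollary 2.** Let $\lambda\ge1/2$ and $\sigma=\lambda+\dots+\lambda^M$. For each scheme there is a unique diameter in $(0,1)$ at which $\Lambda(\lambda)=1$, with $\Lambda<1$ below it and $\Lambda>1$ above it. As $\lambda\to1$, uniformly in $M\ge1$, these diameters satisfy
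$$\eta_{\rm GS}=\frac{(1-\lambda)^2}{\sigma}\big(1+O(1-\lambda)\big),\qquad\eta_{\rm J}=\frac{(1+\sigma)(1-\lambda)^2}{\sigma}\big(1+O(1-\lambda)\big).$$

*Proof.* With $\theta=\eta\sigma/((1-\lambda)(1+\sigma))$, formula (2) reads
$$\Lambda_{\rm GS}=\theta+\frac{\eta\sigma(1-\lambda\eta)}{(1-\lambda)^2(1+\eta\sigma)},\qquad\Lambda_{\rm J}=\theta\,\frac{2-\lambda-\lambda\eta}{1-\lambda}. \tag{12}$$
Both expressions are concave in $\eta$ and vanish at $\eta=0$. At $\eta=1$ both are at least $2\lambda/(1-\lambda^2)>1$. So each crosses $1$ exactly once.

At either root $\theta\le1/2$, whence $\eta=O(1-\lambda)$. The Jacobi estimate follows at once. At the GS root the second term is at most $1$, so $\eta\sigma=O((1-\lambda)^2)$ and $\theta=O(1-\lambda)$. Substituting these bounds into (12) gives the GS estimate. ∎

## IV. Numerical illustration

Table I lists the roots obtained from (12), rounded to two digits. Longer evaluation reduces the Jacobi threshold by a factor of about two, but reduces the GS threshold by a factor of about $1/(1-\lambda)$.

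**Table I.** Critical diameters.

| $\lambda$ | Scheme | $M=1$ | $M=10$ | $M\to\infty$ |
|---|---|---|---|---|
| 0.95 | Jacobi | $4.9\times10^{-3}$ | $2.7\times10^{-3}$ | $2.5\times10^{-3}$ |
| 0.95 | GS | $2.6\times10^{-3}$ | $3.3\times10^{-4}$ | $1.3\times10^{-4}$ |
| 0.97 | Jacobi | $1.8\times10^{-3}$ | $9.8\times10^{-4}$ | $9.0\times10^{-4}$ |
| 0.97 | GS | $9.2\times10^{-4}$ | $1.1\times10^{-4}$ | $2.8\times10^{-5}$ |
| 0.99 | Jacobi | $2.0\times10^{-4}$ | $1.1\times10^{-4}$ | $1.0\times10^{-4}$ |
| 0.99 | GS | $1.0\times10^{-4}$ | $1.1\times10^{-5}$ | $1.0\times10^{-6}$ |

For example, take $\lambda=0.99$ and $\eta=2\times10^{-6}$. For large $M$ there is a game on which raTPI cycles, while the Jacobi scheme converges on the same game from every starting point. The three-state social dilemma simulated in [1] has diameter $0.6$. The convergence reported there depends on features of that instance.

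## V. Conclusions and future work

We have determined exactly how much uncertainty raTPI tolerates in the worst case. For unrestricted schedules the critical diameter is asymptotic to $(1-\lambda)^3$. With any fixed number of synchronous sweeps it is of order $(1-\lambda)^2$. Beyond these thresholds, a general guarantee requires further assumptions on the game or a change of algorithm, as in [4], [5], [8], [9].

Three questions remain open. Our counterexamples use many states in an unfavorable order, so the thresholds for a fixed number of states, or for a random order, may be larger. We have not settled the Jacobi scheme at $\lambda=\lambda_c$. We also do not know whether the rate $\lambda/\lambda_c$ is optimal.

## Appendix

### A. Proof of Lemma 1

(a) We use $1-\alpha^{M+1}=(1-\alpha)(1+\sigma)$. Unrolling (3) gives
$$h_{M+1}=\alpha^{M+1}D+\sigma(1+\sigma)+\eta\sigma D.$$
The last two terms equal $(1-\alpha^{M+1})(1-\theta)D$ and $(1-\alpha^{M+1})\theta D$. Hence $h_{M+1}=D$. Also,
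$$\sigma\le h_1=\big(1-(1-\alpha)\theta\big)D\le D.$$
The sequence $h_1,h_2,\dots$ is an orbit of an increasing affine map. It is therefore monotone, and so nondecreasing.

Let $\Delta=1-(1-\eta)\mu-\eta\alpha^{M+1}>0$. From $\alpha h_M=(1-\alpha\eta)D-\sigma$ and $\alpha(1+\sigma)-\sigma=\alpha^{M+1}$ we obtain
$$\Psi-1=\eta(1-\alpha\eta)D-\Delta=\Delta\,\frac{\Lambda-1}{1-\theta}.$$

(b) Since $\mu\ge\alpha^{M+1}$, we have $\Delta\le1-\alpha^{M+1}$. Together with $1-\alpha\eta\ge1-\alpha$, this gives $\Lambda\ge2\theta$. At $\alpha=\lambda_c$ it follows that $\theta\le1/2$, and then $\Psi=1$ by (a).

Using $\sigma\ge\alpha$ and then $\theta\le1/2$,
$$\frac{\alpha\eta}{1-\alpha}=\theta\,\frac{\alpha(1+\sigma)}{\sigma}\le(1+\alpha)\theta\le1-(1-\alpha)\theta=\frac{h_1}{D}.$$
Hence $\alpha\eta D\le(1-\alpha)h_k$ for $k\ge1$. ∎

### B. Proof of Lemma 2

Write $Q_p(v)=Q(s,a_t(s),p;v)$ and $p=p_t(s)$. Let $p'$ minimize $Q_{p'}(W^{t'}_0)$ over $\mathcal P_{s,a_t(s)}$. Then $w^{t'}_1(s)\ge Q_{p'}(W^{t'}_0)$ and $Q_p(W^t_0)\le Q_{p'}(W^t_0)$. Consequently,
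$$\begin{aligned}w^t_{k+1}(s)-w^{t'}_1(s)&\le Q_p(W^t_k)-Q_p(W^t_0)+Q_{p'}(W^t_0)-Q_{p'}(W^{t'}_0)\\&=\lambda p\cdot(W^t_k-W^t_0)+\lambda p'\cdot(W^t_0-W^{t'}_0).\end{aligned}$$

The componentwise minimum of $p$ and $p'$ has mass at least $1-\eta$. So there are distributions $\pi_0,\pi_1,\pi_2$ with $p=(1-\eta)\pi_0+\eta\pi_1$ and $p'=(1-\eta)\pi_0+\eta\pi_2$. The right side becomes
$$\lambda\Big((1-\eta)\pi_0\cdot(W^t_k-W^{t'}_0)+\eta\pi_1\cdot(W^t_k-W^t_0)+\eta\pi_2\cdot(W^t_0-W^{t'}_0)\Big),$$
which gives (4). ∎

### C. Proof of Lemma 3

By Lemma 1(b) and continuity, there is $\alpha_1\in(\lambda_c,\lambda)$ at which $\theta<1$. Then $\theta<1$ throughout $(0,\alpha_1]$, and $\Psi>1$ at $\alpha_1$.

Fix $\alpha\in(0,\alpha_1]$ and $N\ge2$. After substituting (8), equations (9) form a linear system $X=g+AX$ in the unknowns $X_j(k)$ with $j\le N-2$ and $k\ge1$. Here $A\ge0$ and $g\ge\sigma$.

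If the boundary values $X_{N-1}(k)=F(k)$ are replaced by $h_k$, then $X_j(k)=h_k$ is a solution, by (3) and $h_{M+1}=D$. Writing $h$ for this vector, we get
$$Ah\le h-\sigma\le\xi h,\qquad \xi=1-\sigma/D<1.$$
So $A$ has spectral radius below $1$. The original system has a unique solution, which is nonnegative and continuous in $\alpha$. Since $F(k)\le\sigma\le h_k$ for $k\ge1$, it satisfies $X_j(k)\le h_k$.

Let
$$E_j=\max\{1-X_i(k)/h_k:\ i\le j,\ 1\le k\le M+1\}.$$
Subtracting the two systems gives $E_j\le\xi E_{j+1}$ for $j\le N-2$. As $E_{N-1}\le1$, we get $E_0\le\xi^{N-1}$. Thus $X_0(M)\to h_M$ as $N\to\infty$.

Let $f(\alpha)$ be the left side of (10). In the Jacobi case, with $K=1$, we have $f(\alpha_1)\to\Psi>1$ as $N\to\infty$. In the GS case, as $N,K\to\infty$,
$$f(\alpha_1)\to\frac{\alpha_1\eta(1+\sigma+h_M)}{1-\nu}=\frac{\Psi-\nu}{1-\nu}>1.$$
Fix $N$ and $K$ with $f(\alpha_1)>1$. The function $f$ is continuous, and $f(\alpha)\to0$ as $\alpha\to0$ because $X_0(M)\le D\to0$. Hence $f(\alpha)=1$ for some $\alpha\in(0,\alpha_1)$. ∎

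### D. Proof of Lemma 4

Suppose that iteration $t$ starts with $w^t_0(x_j)=X_{t-j}(0)$, $w^t_0(y_t)=1+\sigma$, and $w^t_0(y_j)=0$ for $j\ne t$. We give valid selections that reproduce this configuration with $t+1$ in place of $t$. The states $z_{j,i}$ with $1\le i<K$ are never read stale. Their starting values are irrelevant, and their computed values are then periodic as well.

*Selections.* The best action of type (A) is the one leading to $y_t$. Its value is $\alpha(1+\sigma)-\alpha^{M+1}=\sigma$.

At $x_j$, every action (B) has value at most that of its first option, namely $\sigma+\alpha X_{t-j+1}(0)$. This number is at least $\sigma$.

- If $j\ne t+1$, both options of the action (B) with $i=t$ have exactly this value, because $w^t_0(x_t)=0$. Select this action and its second option.
- If $j=t+1$, the bound equals $\sigma$. Select the action (A) leading to $y_t$.

In an action (C) on chain $j$, the second option exceeds the first by
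$$\alpha\eta\big(1+\sigma+w^t_0(x_{j-1})-w^t_0(y_{j-1})\big).$$

- If $j\ne t+1$, this difference is positive and $w^t_0(y_{j-1})=0$. By induction along the chain, the action (C) at $z_{j,i}$ has value $b_i$. At $y_j$ this value is $\sigma$, and we select the action (A) leading to $y_t$.
- If $j=t+1$, the difference is zero. Select (C) and its second option along the whole chain. At $y_{t+1}$ its value is at least $\sigma$, so this selection is valid.

*Sweeps.* We have $F(k+1)=\alpha F(k)-\alpha^{M+1}$. Hence $w^t_k(y_t)=F(k)$, and every state that selected (A) has value $F(k)$ for $k\ge1$. These states are $x_{t+1}$ and all $y_j$ with $j\ne t+1$. They finish the iteration at zero.

At the other states $x_j$, the update (1) is exactly (9). Induction on $k$ gives $w^t_k(x_j)=X_{t-j}(k)$ for all $j$. By (8), the final values are $X_{t+1-j}(0)$.

Finally, unrolling chain $t+1$ gives
$$w^t_{k+1}(y_{t+1})=\sigma+\nu^KF(k)+\gamma\big(1+\sigma+X_0(k)\big).$$
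For $k=M$ this equals $1+\sigma$ by (10), as required. ∎
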